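\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SL}{\mathcal{SL}}
\newcommand{\E}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist{noitemsep}

\title{The Avoider-Enforcer game on hypergraphs\\ glued along one or two vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Avoider-Enforcer game, two players alternately pick one vertex of a hypergraph until none is left, and Avoider loses if her vertices contain an edge. Galliot, Gledel and Parreau proved that the outcome of a disjoint union depends only on the outcomes of its two parts. We determine how many vertices the parts may share before every finite rule of this kind fails. With one common vertex, each part can be replaced by a path with at most five edges. This solves the game in linear time on hypergraphs assembled from pieces of bounded size, each attached at one vertex. With two common vertices, no classification of the parts into finitely many types determines the outcome. Moreover, whoever plays last, the game is PSPACE-complete on 4-uniform hypergraphs made of a row of pieces of bounded size, where consecutive pieces share two vertices and other pieces are disjoint.
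\end{abstract}

\section{Introduction}

In a positional game \cite{HJ,ES}, two players alternately pick one free vertex of a hypergraph. A player \emph{fills} an edge by picking all of its vertices. In the \emph{Maker-Breaker} convention, Maker wins if she fills an edge. In the \emph{Avoider-Enforcer} convention, the board is played out entirely and Avoider loses if she has filled an edge.

The complexity of these games has mostly been measured against the size of the edges. Maker-Breaker games are solved in polynomial time in rank~3 \cite{Kutz,GGS} and are PSPACE-complete in rank~4 \cite{Galliot}. Avoider-Enforcer games were shown to be NP-hard by Miltzow and Stojakovi\'c \cite{MS} and PSPACE-complete by Gledel and Oijid \cite{GO}. Both reductions use edges of size~6, and neither bounds the treewidth. On the positive side, Galliot, Gledel and Parreau \cite{GGP} solved the game in rank~2, and on linear hypergraphs of rank~3 when Avoider moves last. They proposed linear trees of higher rank as a further case to study.

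A central tool of \cite{GGP} is that there are three possible outcomes, and that a $3\times 3$ table gives the outcome of a disjoint union. It is natural to ask for a similar finite table when the two parts share $t$ vertices. Such tables are what dynamic programming needs in order to solve the game on boards with small separators.

Related questions have been studied for other games. Kutz \cite{Kutz} splits Maker-Breaker games at articulation vertices. Selinger \cite{Selinger} developed a theory of values for regions of achievement games such as Hex, in which infinitely many values occur, and Demer, Selinger and Wang \cite{DSW} realised all the finite ones by set colouring games. For quantified Boolean formulas, Atserias and Oliva \cite{AO} proved PSPACE-completeness at bounded pathwidth. There, the order of the moves is prescribed by the quantifiers and costs no width. In a positional game, any order has to be enforced by the edges.

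\medskip
\noindent\textbf{Our contribution.} We show that a finite table exists if and only if $t\le 1$. For $t=1$, we give each part an \emph{index} between $0$ and $5$, and the outcome depends only on the sum of the two indices (Theorem~\ref{thm:one}). This yields a linear-time algorithm for hypergraphs assembled from bounded pieces, each attached at a single vertex, such as linear trees of any fixed rank. Our main results concern $t=2$. Every finite pattern of wins and losses occurs among unions of 4-uniform hypergraphs sharing two vertices (Theorem~\ref{thm:table}). Furthermore, for either choice of the last player, the game is PSPACE-complete on rows of 4-uniform pieces of bounded size glued along pairs of vertices (Theorem~\ref{thm:hard}). In particular, it is PSPACE-complete at bounded pathwidth and bounded degree. The bound on the pieces is a very large constant, and our hypergraphs are not linear. Section~\ref{sec:general} gathers the tools, Section~\ref{sec:one} treats one common vertex, and Section~\ref{sec:two} treats two.

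\section{General tools for the Avoider-Enforcer game}\label{sec:general}

\subsection{Definitions and known results}

We use the notation of \cite{GGP}. A hypergraph is \emph{even} or \emph{odd} according to its number of vertices. It has \emph{rank $k$} if its edges have size at most $k$, and it is \emph{$k$-uniform} if they have size exactly $k$. A \emph{$k$-edge} is an edge of size $k$. Subhypergraphs need not be induced, and unions are taken on both vertices and edges. A \emph{linear tree} is built from one vertex by repeatedly adding an edge that contains exactly one old vertex.

For a vertex $v$, the hypergraphs $H^{+v}$ and $H^{-v}$ have vertex set $V(H)\setminus\{v\}$. The edges of $H^{+v}$ are the sets $e\setminus\{v\}$ for $e\in E(H)$, and those of $H^{-v}$ are the edges of $H$ that avoid $v$. They describe the game after $v$ has been picked by Avoider and by Enforcer respectively.

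The \emph{last player} is the one who picks the final vertex, so the last player starts exactly when $H$ is odd. A player who wins as last player also wins as second-to-last player \cite[Theorem~2.2]{GGP}. Hence the \emph{outcome} $o(H)$ is $\A$ (Avoider always wins), $\SL$ (the second-to-last player wins) or $\E$ (Enforcer always wins). We order the outcomes by $\A<\SL<\E$.

\begin{proposition}\label{prop:known}
Let $H$ be a hypergraph.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $o(H^{-v})=\A$ then $o(H)\ne\E$. If $o(H^{+v})=\E$ then $o(H)\ne\A$ \textup{\cite[Proposition~2.3]{GGP}}.
\item If $H$ is the disjoint union of $H_1$ and $H_2$, then $o(H)=o(H_1)$ when $o(H_2)=\A$, and $o(H)=\E$ when neither part has outcome $\A$. In particular, isolated vertices do not affect the outcome \textup{\cite[Theorem~2.6]{GGP}}.
\item If $H'$ is a subhypergraph of $H$, then $o(H')\le o(H)$ \textup{\cite[Proposition~2.8]{GGP}}.
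\item The path graph with $i$ edges has outcome $\A$ for $i\le1$, $\SL$ for $2\le i\le4$, and $\E$ for $i\ge5$ \textup{\cite[Theorem~3.2]{GGP}}.
\item Replacing an edge $e$ by $e\cup\{x\}$ and $e\cup\{x'\}$, where $x$ and $x'$ are new vertices, preserves the outcome \textup{(a case of Oijid's Super Lemma, see \cite[Proposition~2.11]{GGP})}.
\end{enumerate}
\end{proposition}

A winning strategy for Enforcer remains winning when edges shrink. Since isolated vertices are irrelevant, this gives the following.

\begin{observation}\label{obs:shrink}
If $V(H)=V(H')$ and every edge of $H$ contains an edge of $H'$, then $o(H)\le o(H')$. Consequently, $o(H)\le o(H^{+x})$ for every vertex $x$.
\end{observation}

\subsection{Some principles for Enforcer}

A \emph{position} on $H$ is a pair $(X,F)$ of disjoint sets of vertices. We think of $X$ as Avoider's vertices, of $F$ as the free vertices, and of all others as Enforcer's, but the position need not arise from alternate play. We identify it with the hypergraph on $F$ whose edges are the sets $e\setminus X$, for $e\in E(H)$ with $e\subseteq X\cup F$. It is \emph{lost} if Avoider loses on it as last player, that is, if its outcome is not $\A$.

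\begin{lemma}\label{lem:tools}
Let $(X,F)$ be a position.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If it has an edge of size at most $1$, or two distinct intersecting 2-edges, then it is lost.
\item \textup{(Domination)} If it is lost, then so is every position $(X',F')$ with $X\subseteq X'$ and $X\cup F\subseteq X'\cup F'$.
\item \textup{(Zugzwang)} If $|F|$ is odd and $(X\cup\{x\},F\setminus\{x\})$ is lost for all $x\in F$, then it is lost.
\item \textup{(Forcing)} If it has a 2-edge $\{x,y\}$ and $(X\cup\{x\},F\setminus\{x,y\})$ is lost, then it is lost.
\end{enumerate}
\end{lemma}

\begin{proof}
The second-to-last player can leave any given vertex to the opponent. Together with Proposition~\ref{prop:known}(c,d), this proves (i). For (ii), Observation~\ref{obs:shrink} lets us move $F\cap X'$ to $X$, and the result is a subhypergraph of $(X',F')$. In (iii), Avoider moves first. For (iv), Enforcer follows his winning strategy on $F\setminus\{x,y\}$, which has the same parity as $F$. If Avoider picks $x$ or $y$ in the meantime, then (i) applies. Otherwise it is his turn when only $x$ and $y$ remain, and he picks $y$.
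\end{proof}

By Domination, when proving that a position is lost we may always \emph{discard} vertices from $F$.

\section{Unions with one common vertex}\label{sec:one}

\subsection{The index of a rooted hypergraph}

\begin{definition}
Let $L$ be a hypergraph with a distinguished vertex $v$, its \emph{root}. Let $L^\circ$ be obtained from $L$ by adding a new vertex $b$ and the edge $\{v,b\}$. The \emph{index} $\iota(L)$ is defined as follows.
\begin{itemize}
\item If $o(L)=\A$, it is $0$ when $o(L^{+v})=\A$, and $1$ otherwise.
\item If $o(L)=\SL$ and $o(L^{-v})=\A$, it is $2$.
\item If $o(L)=o(L^{-v})=\SL$, it is $3$ when $o(L^\circ)=\SL$, and $4$ when $o(L^\circ)=\E$.
\item If $o(L)=\E$, it is $5$.
\end{itemize}
\end{definition}

These cases are exhaustive by Proposition~\ref{prop:known}(c). By Proposition~\ref{prop:known}(d) and Lemma~\ref{lem:tools}(i), a path with $i\le5$ edges, rooted at one end, has index $i$. We first show that every hypergraph of index $1$ behaves like a single 2-edge. The proof is the usual composition of strategies from combinatorial game theory.

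\begin{lemma}\label{lem:pendant}
If $L$ and $R$ have only their root $v$ in common and $\iota(R)=1$, then $o(L\cup R)=o(L^\circ)$.
\end{lemma}

\begin{proof}
After adding an isolated vertex if needed, $U=V(R)\setminus\{v\}$ is odd, so $L\cup R$ and $L^\circ$ have the same parity. Fix the last player. The winner on $L^\circ$ will follow a winning strategy $\Sigma$ in an imaginary game on $L^\circ$, whose moves in $V(L)$ are those of the real game.

Suppose this winner is Enforcer. As $o(R^{+v})\ne\A$ and $U$ is odd, he wins on $R^{+v}$ as second player, and he answers Avoider's moves in $U$ accordingly. If she picks the last vertex of $U$ in this way, then she has filled an edge of $R^{+v}$, and he imagines that she has picked $b$. If $\Sigma$ tells him to pick $b$ before that, then he picks any vertex of $U$, and from then on answers her moves in $U$ arbitrarily inside $U$. In the imaginary game she fills $\{v,b\}$ or an edge of $L$, so in the real game she fills an edge of $R$ or of $L$.

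Suppose the winner is Avoider. She also has a winning strategy $\Sigma'$ as second player on the even hypergraph $R$. She uses it in a second imaginary game, where the root is renamed $v^*$, to answer Enforcer's moves in $U$. She links the two games as follows.
\begin{itemize}
\item If $\Sigma$ picks $b$, she imagines that Enforcer picks $v^*$, and she plays the answer of $\Sigma'$.
\item If $\Sigma'$ picks $v^*$, she imagines that Enforcer picks $b$, and she plays the answer of $\Sigma$.
\end{itemize}
This always provides a move, unless the game on $L^\circ$ has just ended with a move of Enforcer. In that case, what remains is exactly what remains of the second game. She wins it as last player, hence also as second-to-last player. So she fills no edge in either imaginary game, and in particular no edge of $L$. If she filled an edge of $R$ in the real game, then $v$ would be hers and $v^*$ would be Enforcer's. Then $b$ would be hers, and she would have filled $\{v,b\}$.
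\end{proof}

\subsection{Outcome of the union}

\begin{theorem}\label{thm:one}
If $L$ and $R$ have only their root in common, then
\[
o(L\cup R)=\begin{cases}
\A&\text{if }\iota(L)+\iota(R)\le1,\\
\SL&\text{if }2\le\iota(L)+\iota(R)\le4,\\
\E&\text{if }\iota(L)+\iota(R)\ge5.
\end{cases}
\]
In particular, replacing $R$ by a pendant path with $\iota(R)$ edges preserves the outcome.
\end{theorem}

\begin{corollary}\label{cor:algo}
Fix $s$. Suppose we are given hypergraphs $H_1,\dots,H_n$ on at most $s$ vertices each, such that each $H_k$ shares at most one vertex with $H_1\cup\dots\cup H_{k-1}$. Then the outcome of their union can be computed in time $O(n)$. This applies in particular to linear trees of rank $s$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:one} and Corollary~\ref{cor:algo}]
Let $H=L\cup R$, let $v$ be the root, and assume $\iota(R)\le\iota(L)$. Letters refer to Proposition~\ref{prop:known}. If $\iota(L)=5$ then $o(H)=\E$ by (c), so assume $\iota(L)\le4$.
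\begin{itemize}
\item Suppose $\iota(R)=0$. By (c), Observation~\ref{obs:shrink} and (b), we have $o(L)\le o(H)\le o(L\cup R^{+v})=o(L)$.
\item Suppose both indices lie in $\{1,2\}$. Then $L^{-v}$ and $R^{-v}$ have outcome $\A$, while $L^{+v}$ and $R^{+v}$ do not. By (b), $o(H^{-v})=\A$ and $o(H^{+v})=\E$, so $o(H)=\SL$ by (a).
\item Suppose $\iota(L)\ge3$ and $\iota(R)=1$. Then $o(H)=o(L^\circ)$ by Lemma~\ref{lem:pendant}, as required.
\item Suppose $\iota(L)\ge3$ and $\iota(R)\ge2$. Then $L^{-v}$ and $R$ are disjoint and neither has outcome $\A$, so $o(H)=\E$ by (b) and (c).
\end{itemize}

For the corollary, we may assume that $H_1$ is non-empty. By adding an earlier vertex to $H_k$ when needed, we may also assume that each $H_k$ with $k\ge2$ shares exactly one vertex $v_k$ with the earlier pieces. We keep a pendant path at each vertex, initially with no edge. For $k=n,\dots,2$, take $H_k$ together with the paths at its vertices, and root it at $v_k$. It has at most $6(s+1)$ vertices, so its index is found in constant time. Replace it by the corresponding path at $v_k$. Finally, solve the remaining hypergraph, which has bounded size.
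\end{proof}

\section{Unions with two common vertices}\label{sec:two}

A \emph{strip} is a union $H_1\cup\dots\cup H_n$ of hypergraphs, its \emph{pieces}, in which consecutive pieces share exactly two vertices and non-consecutive pieces are disjoint. This section proves the following two results.

\begin{theorem}\label{thm:table}
Fix the last player. For every $m$ and every $M\subseteq\{1,\dots,m\}^2$, there are 4-uniform hypergraphs $L_1,\dots,L_m,R_1,\dots,R_m$ and vertices $z_1,z_2$ such that, for all $i$ and $j$, we have $V(L_i)\cap V(R_j)=\{z_1,z_2\}$ and Avoider wins on $L_i\cup R_j$ if and only if $(i,j)\in M$.
\end{theorem}

Taking $M$ to be the diagonal gives $m$ hypergraphs, no two of which are interchangeable. Thus no finite table exists for two common vertices. Adding common isolated vertices gives the same conclusion for any larger number.

\begin{theorem}\label{thm:hard}
There is a constant $s$ such that, for either choice of the last player, deciding the winner of the Avoider-Enforcer game is PSPACE-complete on 4-uniform strips, given with their pieces, whose pieces have at most $s$ vertices. Under the Exponential Time Hypothesis, it cannot be done in time $2^{o(N/\log N)}$ on such strips with $N$ vertices.
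\end{theorem}

We first prove hardness for an auxiliary game, in which neighbours compare labels from a large fixed alphabet. We then show that two vertices suffice to carry out such a comparison.

\subsection{The relay game}

A \emph{station} has a finite non-empty set of \emph{queries}, each with a finite non-empty set of \emph{answers}. A \emph{history} is a sequence of distinct queries, each followed by an answer. To each history containing all its queries, the station assigns a \emph{left label} and a \emph{right label} in $\{1,\dots,g\}$.

The \emph{relay game} is played on a sequence of $n$ stations. At each turn, Enforcer asks any query of any station that has not been asked yet, and Avoider answers it. At the end, station $k$ has a left label $\lambda_k$ and a right label $\rho_k$. Avoider wins if $\rho_k=\lambda_{k+1}$ for all $k<n$.

\begin{proposition}\label{prop:relay}
There are an integer $g$ and a finite set of stations with the following property. Given a closed prenex quantified 3-CNF formula $\Phi$ with $m\ge2$ clauses, one can compute in polynomial time a sequence of $O(m\log m)$ of these stations on which Avoider wins if and only if $\Phi$ is true.
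\end{proposition}

\begin{proof}
We build a game with precedence constraints, and then remove the constraints.

\medskip\noindent\emph{The ordered game.}
Delete unused variables, and repeat clauses so that they are indexed by the words of $\{0,1\}^\ell$, where $\ell=\lceil\log_2m\rceil$. List all occurrences of literals, in the order in which their variables are quantified. Let $c_j$ be the index of the clause containing the $j$-th occurrence.

Consider a row of columns, divided into one \emph{block} of $\ell$ consecutive columns per occurrence. Each column has an \emph{assignment node}, a \emph{word node} and a \emph{verdict node}. The assignment nodes form a directed path from left to right. So do the verdict nodes, and so do the word nodes of each block. In the last column of each block, the assignment node and the word node each have an arc to the verdict node.

At each turn, Enforcer plays an unplayed node whose in-neighbours have all been played, and announces a \emph{move} $q\in\{0,1,2\}$. Avoider replies with a bit. The node gets a \emph{value}, computed from $q$, the bit and the values of the in-neighbours as follows.
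\begin{itemize}
\item The first assignment node in the first block of a variable sets that variable. Its value is Avoider's bit if the variable is existential, and $q\bmod2$ otherwise. The other assignment nodes copy their in-neighbour.
\item At a word node, the move $2$ is a \emph{skip}. A move $q\in\{0,1\}$ proposes the letter $q$, which Avoider's bit \emph{accepts} or \emph{refuses}. The letters accepted so far in block $j$ form a word $w_j$. The \emph{signature} of a word consists of its length modulo $4$ and its last letter ($0$ for the empty word). The value of the node records the signature of $w_j$, whether the block has had a skip, whether it has had a refusal, and whether its moves so far spell a prefix of $c_j$.
\item Two words \emph{clash} if their lengths have the same parity and their signatures differ. A verdict node records the signature of the last block that ends in or before its column, if any, and three flags about all such blocks. The first flag says that the words of two consecutive blocks clash. The second says that a refusal occurred. The third, called \emph{credit}, says that a skip occurred, or that the moves of some block $j$ spell $c_j$ and its literal is true.
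\end{itemize}
Avoider wins if the value of the last verdict node is \emph{accepting}, meaning that it shows a clash, or shows credit and no refusal. All values can be coded in a fixed set of size $64$.

\begin{claim}
Avoider wins the ordered game if and only if $\Phi$ is true.
\end{claim}

\begin{proof}[Proof of the claim]
Suppose $\Phi$ is false. Enforcer first plays the assignment nodes so that some clause, of index $c$, is falsified. He proposes the first letter of $c$ in every block, then the second letter in every block, and so on, except that he always skips once a refusal has occurred. He ends with the verdict nodes. The words are prefixes of $c$ whose lengths differ by at most one, so there is no clash. If there is no refusal, then the moves of every block spell $c$, so there is no credit. Either way he wins.

Suppose $\Phi$ is true. The variables are set in the order of quantification, so Avoider can ensure that all clauses are satisfied. She accepts every letter until the current words of two consecutive blocks clash, and refuses every letter afterwards. If a clash appears, it therefore persists and she wins. Otherwise she never refuses, so we may assume there is no skip, and all words reach length $\ell$. In the binary tree of words, two words at distance $2$ clash. The distance between $w_j$ and $w_{j+1}$ starts at $0$ and changes by at most one per turn, so it never exceeds $1$. Hence all blocks end with the same word $c$. The clause of index $c$ has a true literal, which gives credit.
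\end{proof}

\noindent\emph{The stations.}
Each column becomes a station, with a query $(u,q)$ for each of its nodes $u$ and each move $q$. Only the first query asked about $u$ matters, and we then say that $u$ is played with move $q$. The answer consists of a bit and a \emph{mark} for each arc incident with $u$. A mark is a value, a \emph{blank}, or one of three \emph{guesses} $?_0,?_1,?_2$. The answer is \emph{legal} if both of the following hold.
\begin{itemize}
\item Every guess on an incoming arc is $?_q$.
\item If all incoming arcs are marked with values, and $\sigma$ is the value of $u$ computed from these, $q$ and the bit, then every outgoing arc is marked with $\sigma$ or a guess. If moreover $u$ is the last verdict node, then $\sigma$ is accepting.
\end{itemize}
The left label lists the marks that the station put on arcs from the previous column. The right label lists those it put on arcs to the next column. However, if one of its answers is illegal, or if two of them disagree on an arc inside the column, then the right label is a special symbol that is never a left label. We append a final station whose left label is always the empty list. Thus Avoider wins the relay game exactly when the answers that matter are legal and agree on every arc. Only finitely many different labels and stations can occur.

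If Enforcer wins the ordered game, he follows the same strategy. Assume Avoider's answers are legal and agree. If she marks an outgoing arc with a guess, then its head is unplayed. He plays it at once with a different move, and she has no legal answer that agrees. If she never does so, then all marks are the true values, and she has no legal answer at the last verdict node.

Now suppose Avoider wins the ordered game. Call a played node \emph{regular} if its in-neighbours were all played before it and are regular. When $u$ is played with move $q$, she copies the marks already placed on its arcs, and marks its other incoming arcs with $?_q$. If $u$ is regular, she takes the bit from her winning strategy and marks the remaining outgoing arcs with the resulting value. Otherwise she marks them with blanks. The copied marks are guesses on outgoing arcs, and values or blanks on incoming arcs. Moreover, all incoming arcs carry values exactly when $u$ is regular. The regular nodes form a partial play of the ordered game that follows her strategy, so all her answers are legal.
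\end{proof}

The rest of the section simulates the relay game on a strip.

\begin{proposition}\label{prop:simulation}
For every sequence of $n\ge2$ stations with labels in $\{1,\dots,g\}$, one can construct a strip $H=H_1\cup\dots\cup H_n$ of rank $4$ such that $o(H)=\A$ if and only if Avoider wins the relay game. The piece $H_k$, with its shared vertices, depends only on $g$, on station $k$, and on whether $k=1$ or $k=n$.
\end{proposition}

\subsection{Some elementary hypergraphs of rank 4}

\begin{definition}
A \emph{selector} with $K\ge1$ tokens has vertices $c_i,p_i,s_i$ for $1\le i\le K$ and $u_i$ for $1\le i<K$. Its edges are the \emph{triples} $\{c_i,p_i,s_i\}$ for $i\le K$ and $\{c_i,u_i,c_{i+1}\}$ for $i<K$, and the \emph{guards} $\{u_{i-1},c_i,p_i,u_i\}$ for $i\le K$, where $u_0$ and $u_K$ are omitted. Its \emph{tokens} are the pairs $T_i=\{p_i,s_i\}$, which are not edges of the selector. We call $s_i$ the \emph{key} of $T_i$.
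\end{definition}

A selector $S$ has $4K-1$ vertices, and its triples form a linear tree. For $y\in S$, remove from each triple its vertex closest to $y$ in this tree. This gives a partition $\Pi_y$ of $S\setminus\{y\}$ into pairs. The next lemma says that if Enforcer enters a selector first then Avoider can avoid all its tokens, whereas if she enters first then she must fill one, which she may choose.

\begin{lemma}\label{lem:selector}
Let $S$ be a selector that is a subhypergraph of $H$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $y\in S$, every edge and every token of $S$ contains $y$ or a pair of $\Pi_y$. Every edge of $S$ and every token other than $T_i$ contains a pair of $\Pi_{s_i}$.
\item Let $(X,F)$ be a position, and let $x\in X\cap S$ be such that $S\setminus\{x\}\subseteq F$. If $(X\cup T,F\setminus S)$ is lost for every token $T$ of $S$, then $(X,F)$ is lost.
\end{enumerate}
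\end{lemma}

\begin{proof}
(i) Every triple contains a pair, and $T_i\in\Pi_y$ unless $y\in T_i$. If $y$ is outside the $i$-th guard, then $c_i$ is paired with $p_i$, $u_{i-1}$ or $u_i$, so this guard contains a pair. Finally, $s_i$ lies in no guard and in no other token.

(ii) We apply Forcing to what remains of the triples, followed by Domination. If $x\in T_i$, we force the other vertex of $T_i$ into $X$. If $x=c_i$, we force $p_i$, $u_{i-1}$ and $u_i$. If $x=u_i$, we force $c_i$, and then $p_i$ and $u_{i-1}$. In the last two cases a guard is filled.
\end{proof}

A \emph{box} consists of two disjoint selectors $S$ and $S'$, together with the edges $T\cup T'$ for all tokens $T$ of $S$ and $T'$ of $S'$. Boxes are even. Like the four-vertex boxes of Miltzow and Stojakovi\'c \cite{MS}, they serve to make Avoider reply where Enforcer has just played.

\begin{lemma}\label{lem:box}
A position $(X,F)$ is lost in each of the following cases.
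\begin{enumerate}[label=\textup{(\roman*)}]
\item $F$ contains a selector whose tokens are all edges of the position.
\item One vertex of a box is in $X$ and its other vertices are in $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), discard everything but the selector, which is odd, and apply Zugzwang and Lemma~\ref{lem:selector}(ii). Case (ii) reduces to case (i) by Lemma~\ref{lem:selector}(ii).
\end{proof}

The last gadget will join consecutive pieces. Residues modulo $3$ are written $0,1,2$.

\begin{definition}
A \emph{port} consists of eight vertices $z_1,z_2,a,b,d_1,d_2,d_3,d_4$ and two selectors $S^1,S^2$, where $S^r$ has three tokens $T^r_0,T^r_1,T^r_2$. Put
\[
D_0=D'_0=\{z_1,z_2\},\qquad D_1=\{z_1,a\},\quad D'_1=\{z_2,b\},\qquad D_2=\{z_2,a\},\quad D'_2=\{z_1,b\}.
\]
Besides the edges of its selectors, the port has the edge $\{z_1,z_2,b\}$ and the six edges $T^r_j\cup D'_j$. Its $30$ vertices are divided into the set $Y=\{z_1,z_2,a,d_1,d_2,d_3,d_4\}$ and three odd \emph{units}, which are $\{b\}$, $S^1$ and $S^2$ in this order.
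\end{definition}

The pairs $D_i$ and $D'_j$ are equal or disjoint when $i=j$, and they share exactly one vertex when $i\ne j$. This lets the two sides of $\{z_1,z_2\}$ compare a residue, but only once. To compare large labels, each side will keep a counter, and the threat of a comparison will oblige Avoider to keep the two counters distinct modulo $3$ at all times. She then has to move them together. This is the familiar lifting of proper 3-colourings to integer heights, used for instance in \cite{CHJ}.

The vertices $d_i$ are waiting moves, which Avoider needs when Enforcer enters a unit early. Their number is chosen so that she cannot afford to spend one for any other purpose.

\subsection{Construction of the strip}

For each $k<n$, we place a port, called \emph{port $k$}, between stations $k$ and $k+1$. For a label $\gamma$, define the integer intervals
\[
I_\gamma=[\gamma-g-2,\ \gamma],\qquad J_\gamma=[\gamma-g,\ \gamma+1].
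\]
Note that $0\in I_\gamma$ and $0,1,2\in J_\gamma$.

\paragraph{Additional queries.}
We call the original queries \emph{main}; the labels still depend only on them. Each station gets an additional \emph{stop} query. Its possible answers are ``none'' and, for station $k<n$, the vertices of the set $Y$ of port $k$.

Port $k$ has two counters. The counter $\alpha$ starts at $0$ and is kept by station $k$, which gets $g+1$ additional \emph{$\alpha$-queries}. The counter $\beta$ starts at $1$ and is kept by station $k+1$, which gets $g+1$ additional \emph{$\beta$-queries}. The answer to such a query is $+1$ or $-1$. It is added to the counter if the query comes after all main queries of its station and before its stop query, and it is ignored otherwise.

We say that $\alpha$ is \emph{out of range} if it lies outside $I_{\rho_k}$. We say that $\beta$ has \emph{escaped} if it has been outside $J_{\lambda_{k+1}}$ at some time. Neither happens before the relevant label is defined, and each can be read from the history of a single station. From now on, histories include the additional queries.

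\paragraph{Vertices.}
Every query $v$ gets $32$ boxes, hence $64$ selectors. A \emph{report} for $v$ consists of a history of its station whose last query is $v$, together with a \emph{witness} for each other query $u$ of this history. The witness is one of the $64$ selectors of $u$. Each selector of $v$ has one token per report for $v$. We call these the tokens of $v$, and we speak of the history and the witnesses of a token. All boxes and ports are pairwise disjoint.

\paragraph{Edges.}
The hypergraph $H$ has the edges of the boxes and ports, and the following ones.
\begin{enumerate}[label=(E\arabic*)]
\item $T\cup T'$, whenever $T$ and $T'$ are tokens of queries of the same station and neither history is a prefix of the other.
\item $T\cup T'$, whenever $T'$ is a token of a selector that is a witness of $T$.
\item For each token $T$ of the stop query of station $k<n$, one edge, determined by the history of $T$ and referring to port $k$. If the stop query is answered by $y\in Y$, it is $T\cup\{y\}$. Otherwise, it is $T$ if $\alpha$ is out of range, and $T\cup D_{\alpha\bmod3}$ if not.
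\item For each token $T$ of the stop query of station $k+1$ in whose history $\beta$ has not escaped, the edges $T\cup T^1_{\beta\bmod3}$ and $T\cup T^2_{\beta\bmod3}$, referring to port $k$.
\end{enumerate}

The piece $H_k$ consists of the boxes of station $k$, the set $Y$ of port $k$, and the units and the vertices $z_1,z_2$ of port $k-1$, when these ports exist. Every edge has size at most $4$ and lies within a piece. Consecutive pieces share only the vertices $z_1,z_2$ of their port. So $H$ has the form required in Proposition~\ref{prop:simulation}, and it remains to determine its outcome.

\subsection{Outcome of the strip}

\subsubsection{First case: Avoider wins the relay game}

\begin{lemma}\label{lem:avoider}
If Avoider wins the relay game, then $o(H)=\A$.
\end{lemma}

\begin{proof}
As $H$ is even, we need a winning strategy for Avoider as second player. During the game she \emph{reserves} disjoint pairs of free vertices. She never enters a reserved pair first, and when Enforcer does, she picks the other vertex. A set is \emph{safe} if it contains a reserved pair or a vertex of Enforcer. She never fills a safe set.

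Each port is initially \emph{open}. Let $y$ be a pick of Enforcer outside the reserved pairs.
\begin{enumerate}
\item Suppose $y$ lies in the selector $S$ of an untouched box of a query $v$, and let $S'$ be the other selector. If no box of $v$ was touched before, she regards $v$ as being asked now, answers it as explained below, and records $S$ as the witness of $v$. In any case, consider the report formed by the actual history of the station up to $v$ and the recorded witnesses. She picks the key $s$ of the corresponding token of $S'$, which we call \emph{active}, and reserves the pairs of $\Pi_y$ and $\Pi_s$. If $v$ is the stop query of station $k$ and port $k$ is open, she also \emph{closes} this port.
\item Suppose $y$ lies in an untouched unit of an open port. She picks one of the vertices $d_i$ of that port, and reserves the pairs of $\Pi_y$ if the unit is a selector.
\item Suppose $y$ lies in the set $Y$ of an open port. She closes this port.
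\end{enumerate}
In case 2 a vertex $d_i$ is available, since Enforcer has no vertex in $Y$ and there are only three units.

To close a port, she sets $i=\alpha\bmod3$. In each untouched selector $S^r$, she reserves the pairs of $\Pi_s$, where $s$ is the key of $T^r_i$. She also reserves each of $D_i$ and $D'_i$ that contains no vertex of Enforcer. This is possible because she holds none of $z_1,z_2,a,b$. Now consider the free vertices of the port that are not in reserved pairs. The port is even and she has answered inside it every earlier move made there, so their number is even in case 1 and odd in case 3. In case 3 she picks one of them. She then splits the rest into reserved pairs arbitrarily.

After each of her turns, every free vertex of a touched box, a touched unit or a closed port is in a reserved pair. Hence the three cases are exhaustive.

We now give her answers. For main queries she follows her winning strategy in the relay game. She answers the stop query of station $k$ by a vertex that Enforcer holds in the set $Y$ of port $k$ if there is one, and by ``none'' otherwise. For the counters of port $k$, let $\alpha^*$ denote the current value of $\alpha$ while the port is open, and its value at closing time afterwards. As long as $\beta$ has not escaped, she maintains
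\begin{equation}\label{eq:gap}
\beta-\alpha^*\in\{1,2\}.
\end{equation}
Whenever a query changes $\beta$ or $\alpha^*$, exactly one answer preserves \eqref{eq:gap}.

Such an answer to an $\alpha$-query keeps $\alpha$ in range. Indeed, either $\beta$ has never moved and equals $1$, or $\lambda_{k+1}$ is defined, in which case it equals $\rho_k$ because her strategy is winning. In both cases $\beta\in J_{\rho_k}$, so $\beta-1$ and $\beta-2$ lie in $I_{\rho_k}$. She answers any other query that changes $\alpha$ so as to stay in the interval $I_{\rho_k}$. Her remaining answers are arbitrary.

It remains to check that every edge ends up safe. By Lemma~\ref{lem:selector}(i), all edges of selectors are safe, and so are all tokens of queries except the active ones. A box has only one active token. The histories of the active tokens of a station are prefixes of its actual history, and recorded witnesses have no active token. This settles the edges of the boxes, (E1) and (E2).

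Finally, consider a port, closed with residue $i$. The sets $D_i$, $D'_i$ and $T^r_j$ for $j\ne i$ are safe, and therefore so are the edges of the port. An edge (E3) with an active token contains a vertex of Enforcer or contains $D_i$. For an edge (E4) with an active token, the counter $\beta$ has not escaped and no longer moves, so \eqref{eq:gap} holds until the end of the game. Hence $\beta\not\equiv i\pmod3$, and this edge is safe.
\end{proof}

\subsubsection{Second case: Enforcer wins the relay game}

Let $h_1,\dots,h_n$ be histories of the stations, and call a query \emph{asked} if it occurs in one of them. A position $(X,F)$ is \emph{standard} for these histories if:
\begin{itemize}
\item for each non-empty $h_k$, the set $X$ contains a token of station $k$ whose history is $h_k$;
\item $F$ consists of all boxes of all unasked queries, together with a set $O$ of vertices of ports.
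\end{itemize}
Let $v$ be an unasked query of station $k$, and let $B_v$ be the union of its boxes. A \emph{successor for $v$} is a position $(X\cup T,F\setminus B_v)$, where $T$ is a token of $v$ whose history is $h_k$ followed by $v$ and an answer. A successor is standard for the extended histories, with the same set $O$.

\begin{lemma}\label{lem:ask}
Let $(X,F)$ be standard, and let $v$ be an unasked query of station $k$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every token $T$ of $v$, the position $(X\cup T,F\setminus B_v)$ is a successor or is lost.
\item If $|O|\le30$ and every successor for $v$ is lost, then $(X,F)$ is lost, even after discarding one box of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $h$ be the history of $T$. It contains $v$, so it is not a prefix of $h_k$. If $h_k$ is not a prefix of $h$, then an edge (E1) is filled. Otherwise, either the position is a successor, or $h$ contains an unasked query $u\ne v$. In the latter case, the witness that $T$ gives for $u$ lies in $F\setminus B_v$, and the position is lost by (E2) and Lemma~\ref{lem:box}(i).

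(ii) We show by induction on $|O|$ that the position is lost whenever more than $|O|$ boxes of $v$ are kept and the others are discarded. Choose a kept box $B$ of $v$, and discard one of its selectors if this is needed to make the number of free vertices odd. By Zugzwang, it suffices to consider each possible pick $x$ of Avoider.

If $x$ lies in an entirely free box, then Lemma~\ref{lem:box}(ii) applies. If one selector of $B$ was discarded and $x$ lies in the other, then we conclude by Lemma~\ref{lem:selector}(ii), part (i) and Domination. Otherwise $x\in O$. Then $(X\cup\{x\},F\setminus\{x\})$ is standard, and its successors are lost by Domination. We discard $B$ entirely and apply the induction hypothesis.
\end{proof}

Thus, once $O$ lies within a single port, we may reason as if Enforcer could ask queries and Avoider had to answer them immediately.

Given a port, say that a residue $i$ is \emph{blocked} in a position $(X,F)$ if $D_i$ meets $X$, or if the position has an edge contained in $D'_j$ for some $j\ne i$. A blocked residue remains blocked in all successors. Lemma~\ref{lem:tools}(i) gives the following.

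\begin{observation}\label{obs:blocked}
If $i$ is blocked and $D_i\setminus X$ is an edge of the position, then the position is lost.
\end{observation}

The next lemma prevents Avoider from using the ports as a supply of waiting moves. It is the reason why a constant number of boxes per query is enough, however long the strip.

\begin{lemma}\label{lem:lock}
Consider a standard position in which only main queries have been asked at station $k$. If one vertex of port $k$ is in $X$ and $O$ consists of the other $29$, then the position is lost.
\end{lemma}

\begin{proof}
We work with standard positions in which only main queries have been asked at station $k$, the set $O$ lies in port $k$, and $Y\subseteq X\cup O$.

First, such a position is lost if two residues are blocked. Using Lemma~\ref{lem:ask}, Enforcer asks the remaining main queries of station $k$, then one $\alpha$-query if the residue $0$ is not blocked, and then the stop query. At this point $\alpha\bmod3$ is blocked. The resulting edge (E3) leaves either an edge of size at most $1$ or the edge $D_{\alpha\bmod3}\setminus X$, so the position is lost.

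Second, each of the following picks by Avoider leads to two blocked residues.
\begin{itemize}
\item A pick in $\{z_1,z_2,a\}$, as each of these vertices lies in two of the sets $D_i$.
\item The pick $b$, as $\{z_1,z_2,b\}$ then leaves an edge contained in $D'_0$.
\item A pick in an entirely free selector $S^r$, provided $b\in O$. By Lemma~\ref{lem:selector}(ii), we may add some token $T^r_j$ to $X$ and discard the rest of $S^r$. This leaves an edge contained in $D'_j$.
\end{itemize}
This proves the lemma unless Avoider's vertex is one of the $d_i$.

For that case, we prove the following by induction on $t\in\{0,1,2,3\}$: the position is lost if $O$ consists of $z_1,z_2,a$, the first $t$ units and $t$ of the vertices $d_i$, the other vertices $d_i$ being in $X$. Units are odd and boxes are even, so $|F|$ is odd and Zugzwang applies. A pick in a box loses by Lemma~\ref{lem:box}(ii). After a pick $d_i$, we discard the $t$-th unit and use the induction hypothesis. Every other pick is in the list above. The case $t=3$ completes the proof.
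\end{proof}

\begin{lemma}\label{lem:mismatch}
Consider a standard position in which exactly the main queries have been asked and $O$ contains port $k$. If $\rho_k\ne\lambda_{k+1}$, then the position is lost.
\end{lemma}

\begin{proof}
Write $\rho=\rho_k$ and $\lambda=\lambda_{k+1}$. Discard the other ports, so that Lemma~\ref{lem:ask} applies. When $\beta-\alpha\in\{1,2\}$ and a counter is queried, one answer preserves this property. The other, which we call a \emph{mistake}, makes $\alpha\equiv\beta\pmod3$. Starting from $(\alpha,\beta)=(0,1)$, Enforcer asks the following queries, and breaks off at the first mistake.
\begin{itemize}
\item If $\lambda>\rho$, he alternates $\beta$-queries and $\alpha$-queries, beginning with $\beta$. Without mistakes, all answers are $+1$, and he continues until $(\alpha,\beta)=(\lambda,\lambda+1)$.
\item If $\lambda<\rho$, he alternates them, beginning with $\alpha$. Without mistakes, all answers are $-1$, and he continues until $(\alpha,\beta)=(\lambda-g-2,\lambda-g)$.
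\end{itemize}
This takes at most $g+1$ queries of each kind. The counter $\beta$ does not escape, since a mistake can only move it to $0$, to $2$ or to an earlier value. At the end, either $\alpha$ is out of range, or $\alpha$ and $\beta$ have the same residue $i$.

Enforcer now asks the stop queries of both stations. If (E3) leaves an edge of size at most $1$, we are done. Otherwise $\alpha$ is in range, so by (E3) and (E4) the pairs $D_i$, $T^1_i$ and $T^2_i$ are edges of the position.

As long as $D_i\cup\{z_1,z_2,b\}\subseteq X\cup F$, a pick of Avoider in an entirely free selector $S^r$ loses. Indeed, by Lemma~\ref{lem:selector}(ii) we may add some $T^r_j$ to $X$. If $j=i$ then an edge is filled, and otherwise $i$ is blocked and Observation~\ref{obs:blocked} applies. A pick in $D_i$ loses as well. We finish by Zugzwang.
\begin{itemize}
\item If $i\in\{1,2\}$, keep only the odd set $\{z_1,z_2,a,b\}\cup S^1$. The remaining picks are $b$ and $z_{3-i}$. They turn $\{z_1,z_2,b\}$ into $D'_0$ and $D'_{3-i}$ respectively, so both block $i$.
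\item If $i=0$, keep only the odd set $\{z_1,z_2,b\}\cup S^1\cup S^2$. The only remaining pick is $b$. After it, discard $S^2$. The set $D_0\cup S^1$ that is left is odd, and every pick in it loses.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simulation}]
By Lemma~\ref{lem:avoider}, it remains to show that $(\varnothing,V(H))$ is lost when Enforcer wins the relay game. Consider any standard position in which $O$ contains all ports, only main queries have been asked, and Enforcer wins the relay game from the current histories. We show that it is lost, by induction on the number of unasked main queries.

If there is none, then Lemma~\ref{lem:mismatch} applies. Otherwise, let $v$ be a winning query for Enforcer in the relay game. All successors for $v$ are lost by induction. Discard one selector from a box $B$ of $v$. The number of free vertices is now odd, so we consider each pick $x$ of Avoider.

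If $x$ lies in another box, then Lemma~\ref{lem:box}(ii) applies. If $x\in B$, then we conclude by Lemmas~\ref{lem:selector}(ii) and~\ref{lem:ask}(i) and Domination. Suppose finally that $x$ lies in a port. Take the standard position obtained from the original one by moving $x$ to $X$ and discarding all other ports. Its successors for $v$ are lost by Lemma~\ref{lem:lock}. By Lemma~\ref{lem:ask}(ii), it is lost even after discarding $B$, and Domination concludes.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:table} and~\ref{thm:hard}]
It suffices to treat rank $4$ with Avoider as last player. Indeed, adding a disjoint path with two edges to the first piece turns the outcome $\A$ into $\SL$ and the other outcomes into $\E$, by Proposition~\ref{prop:known}(b,d). This handles the case where Enforcer is last. Repeated use of Proposition~\ref{prop:known}(e) inside each piece then makes the strip 4-uniform.

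For Theorem~\ref{thm:table}, take $g=m+1$ and two stations with one query each. For a given $i$, the first station has answers $1,\dots,m$. Its right label is the answer $j'$ if $(i,j')\in M$, and $m+1$ otherwise. For a given $j$, the second station always has left label $j$. Avoider wins this relay game if and only if $(i,j)\in M$. The two pieces from Proposition~\ref{prop:simulation} depend only on $i$ and only on $j$ respectively, and we take them as $L_i$ and $R_j$.

For Theorem~\ref{thm:hard}, membership in PSPACE follows by exploring the game tree, whose depth is $N$. Evaluating quantified 3-CNF formulas is PSPACE-complete \cite{SM}. Propositions~\ref{prop:relay} and~\ref{prop:simulation} reduce it in polynomial time to the game on strips whose pieces come from a fixed finite list. A formula with $m$ clauses gives $N=O(m\log m)$ vertices. An algorithm running in time $2^{o(N/\log N)}$ would therefore solve 3-SAT in time $2^{o(m)}$, which is impossible under the Exponential Time Hypothesis \cite{IPZ}.
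\end{proof}

\section*{Conclusion and perspectives}

The disjoint union theorem of \cite{GGP} extends to one common vertex, with six types in place of three, and it has no finite extension to two. The complexity of the game changes at the same point: rows of bounded pieces are solved in linear time when glued along single vertices, and are PSPACE-complete for a large enough bound when glued along pairs.

We have made no attempt to keep the pieces small, and it would be interesting to find the smallest treewidth at which the game becomes hard. Our gadgets also rely on tokens that lie in many edges of size~4. We do not know whether Theorem~\ref{thm:table} remains true in rank~3, or whether Theorems~\ref{thm:table} and~\ref{thm:hard} hold for linear hypergraphs of some fixed rank.

\end{document}
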